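# Short Proofs for Penalty-Based Bilevel Methods: Uniform Smoothness, Its Limits, and Convergence under Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods replace a bilevel optimization (BLO) problem by the minimization of a function $F_\gamma$ whose gradient needs only first-order information. Jiang, Xiao, Chen and Chen state two main theorems for constrained lower-level problems. The first says that $F_\gamma$ is smooth uniformly in the penalty parameter $\gamma$. The second, derived from the first, says that the single-loop method PBGD-Free converges under a flatness condition. We show that the first is false as stated: for a fixed closed convex lower-level set, uniform smoothness holds for all admissible objectives exactly when the set is affine. In that case we prove it in a few lines by shifting a minimizer, without differentiating any solution map. We then prove the second theorem directly, for every closed convex set and without second derivatives or constraint qualifications. Both arguments extend to coupled constraints under regularity conditions that we make explicit.

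**Keywords:** Bilevel optimization · Penalty methods · Convergence analysis

## 1 Introduction

BLO models tasks, such as hyperparameter selection and model fine-tuning, in which an upper-level (UL) decision is judged through the solution of a lower-level (LL) problem. We consider

$$
\min_{x\in\mathcal X}\ \phi(x):=f(x,y_g(x)),\qquad y_g(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\qquad \mathcal Y(x):=\{y\in\mathcal Y:c(x,y)\le0\},
$$

where $g(x,\cdot)$ is strongly convex. The constraints are *uncoupled* if $\mathcal Y(x)$ does not depend on $x$. Penalty-based gradient descent (PBGD) methods [5, 6, 7] work with

$$
F_\gamma(x):=\min_{y\in\mathcal Y(x)}\{f(x,y)+\gamma g(x,y)\}-\gamma\min_{y\in\mathcal Y(x)}g(x,y). \tag{1}
$$

We write $y_\gamma(x)$ for the minimizer of the first term.

Accuracy requires a large $\gamma$, so one wants step sizes that do not shrink with $\gamma$. Jiang et al. [1] state two main results of this kind:

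- $F_\gamma$ is $\mathcal O(1)$-smooth [1, Thm. 1].
- Under $(\delta,\alpha)$-flatness, PBGD-Free has average squared stationarity error $\mathcal O(T^{-1}+\delta^{2(\alpha-1)/\alpha})$ [1, Thm. 2].

Their Theorems 4 and 5 are the versions for coupled constraints. The analysis rests on directional derivatives of the solution maps, expressed as projections onto critical cones.

### 1.1 Main contributions

**C1) A short proof of uniform smoothness, and its exact scope.** Theorem 1 of [1] cannot be proved as stated, because it fails for every non-affine closed convex set (Proposition 1). For affine sets we prove it by trapping $F_\gamma$ between two values of one smooth function (Theorem 1). This also simplifies the known proof for the unconstrained case.

**C2) A direct proof of the convergence of PBGD-Free.** Theorem 2 gives the rate of [1, Thm. 2] for every closed convex LL set, with no smoothness bound on $F_\gamma$. It drops the assumptions on Hessians, on Lipschitz continuity of $f$, and on constraint qualification. As in the proof in [1], the UL step size is at most a constant times the LL step size. The statement in [1] omits this condition, and Example 2 shows that it is needed.

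**C3) Extension to coupled constraints.** Theorem 4 of [1] is also false as stated. The same shift proves a corrected version (Theorem 3). We obtain the rate of [1, Thm. 5] by assuming explicitly the regularity that its proof uses (Theorem 4).

### 1.2 Prior art

**Smoothness without constraints.** Uniform smoothness of $F_\gamma$ for an unconstrained LL problem is due to Chen, Ma and Zhang [3, Lemma 4.1(c)]. It was extended to Polyak–Łojasiewicz (PL) problems in [4]. Our Theorem 1 is essentially the result of [3], and our contribution is its proof.

**BLO with constraints.** It is well known that $\phi$ can have kinks where the active set changes; see [6, 8] and [1, Fig. 1], which our Example 1 adapts. Kwon et al. [6] study the penalty function under strict complementarity. Yang et al. [9] show that, with constraints, penalty iterations can converge to points that are not Clarke stationary for $\phi$.

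**Flatness.** PBGD-Free and the flatness condition were introduced in [2] for unconstrained PL problems. That analysis also relies on uniform smoothness. We do not treat the PL setting.

**Techniques.** Testing a minimization problem with a translated minimizer is a standard way to prove semiconcavity [13]. We have not seen it applied to both terms of (1). Lemma 3 is a Landau-type interpolation between function values and curvature. We combine our recursions by a small-gain argument, as is done for example in [14].

### 1.3 Notations and general preliminaries

Norms are Euclidean, and $P_S$ is the projection onto a closed convex set $S$. A function $h$ is *$M$-smooth* on $S$ if $\nabla h$ is $M$-Lipschitz there. This implies

$$
|h(q')-h(q)-\langle\nabla h(q),q'-q\rangle|\le\tfrac M2\|q'-q\|^2\qquad(q,q'\in S). \tag{2}
$$

The converse holds when $S$ has nonempty interior and $\nabla h$ is continuous. Indeed, (2) makes $\frac M2\|\cdot\|^2\pm h$ convex, so mollifications of $h$ have Hessian norm at most $M$.

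We assume that $\mathcal X$ has nonempty interior; otherwise we work in its affine hull. For the UL step size $\eta$, stationarity is measured by

$$
G_h(x):=\eta^{-1}\big(x-P_{\mathcal X}(x-\eta\nabla h(x))\big).
$$

If $h$ is $m$-strongly convex on $S$ with minimizer $q^*$, then $h(q)-h(q^*)\ge\frac m2\|q-q^*\|^2$ on $S$. We call this *quadratic growth*.

**Lemma 1 (Contraction; cf. [12]).** *Let $h$ be $m$-strongly convex and $\beta^{-1}$-smooth on $S$, with minimizer $q^*$. For $q\in S$ and $q^+=P_S(q-\beta\nabla h(q))$,*

$$\|q^+-q^*\|^2\le(1-\beta m)\|q-q^*\|^2.$$

*Proof.* The point $q^+$ minimizes $Q(p)=h(q)+\langle\nabla h(q),p-q\rangle+\frac1{2\beta}\|p-q\|^2$ on $S$, and $Q(q^+)\ge h(q^+)\ge h(q^*)$. Quadratic growth of $Q$ and strong convexity of $h$ give

$$
\tfrac1{2\beta}\|q^+-q^*\|^2\le Q(q^*)-h(q^*)\le\tfrac{1-\beta m}{2\beta}\|q-q^*\|^2.\qquad\square
$$

## 2 Preliminaries of the Penalty Reformulation

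The following assumptions hold throughout.

**Assumption 1 (Objectives).** On $\mathcal X\times\mathcal Y$, $f$ is $L$-smooth with $L>0$, and $g$ is $\ell$-smooth. Each $g(x,\cdot)$ is $\mu$-strongly convex on $\mathcal Y$, with $0<\mu\le\ell$.

**Assumption 2 (Constraints).** The sets $\mathcal X$, $\mathcal Y$ and $\mathcal Y(x)$ are nonempty, closed and convex. Each $c_i(x,\cdot)$ is convex.

As in [3], we take $\gamma\ge2L/\mu$; see Remark 1. Then $g+f/\gamma$ is $\frac\mu2$-strongly convex in $y$ and $\frac{3\ell}2$-smooth. Quadratic growth of $g(x,\cdot)$ and optimality of $y_\gamma(x)$ give

$$
\tfrac{\gamma\mu}2\|y_\gamma(x)-y_g(x)\|^2\le f(x,y_g(x))-f(x,y_\gamma(x)). \tag{3}
$$

We also need a form of Danskin's theorem [11].

**Lemma 2 (Value functions).** *For each $x\in\mathcal X$, let $H(x,\cdot)$ be continuous and $m$-strongly convex on $\mathcal Y$. Let $H$ be differentiable in $x$, with $\nabla_xH(x,\cdot)$ $M$-Lipschitz on $\mathcal Y$. Then $y(x)=\arg\min_{\mathcal Y}H(x,\cdot)$ is $(M/m)$-Lipschitz, and $x\mapsto\min_{\mathcal Y}H(x,\cdot)$ has gradient $\nabla_xH(x,y(x))$.*

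*Proof.* Put $y=y(x)$, $y'=y(x')$, $A=H(x,y')-H(x,y)$ and $B=H(x',y)-H(x',y')$. Quadratic growth and the mean value theorem for $H(\cdot,y')-H(\cdot,y)$ give

$$
m\|y-y'\|^2\le A+B\le M\|y-y'\|\,\|x-x'\|.
$$

This proves the first claim. Since $A,B\ge0$, it also gives $B=\mathcal O(\|x-x'\|^2)$. The second claim follows from $\min_{\mathcal Y}H(x',\cdot)=H(x',y)-B$. $\square$

In Sections 3 and 4 the constraints are uncoupled. We then rename the feasible set $\mathcal Y$, which only weakens the hypotheses. By Lemma 2, both $y_g$ and $y_\gamma$ are $\kappa$-Lipschitz with $\kappa:=3\ell/\mu$, and

$$
\nabla F_\gamma(x)=\nabla_xf(x,y_\gamma(x))+\gamma\big(\nabla_xg(x,y_\gamma(x))-\nabla_xg(x,y_g(x))\big). \tag{4}
$$

## 3 Uniform Smoothness under Uncoupled Constraints

In this section we determine the sets $\mathcal Y$ for which $F_\gamma$ is uniformly smooth. We use the following part of the hypotheses of [1, Thm. 1].

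**Assumption 3.** Each $f(x,\cdot)$ is $l_{f,0}$-Lipschitz on $\mathcal Y$. The function $g$ is twice differentiable, and each $\nabla^2g(x,\cdot)$ is $l_{g,2}$-Lipschitz on $\mathcal Y$.

### 3.1 Affine sets: a proof by shifting

The proofs in [1, 3] differentiate $y_g$ and $y_\gamma$, compare the two derivatives, and then compare second derivatives of the two value functions. The following proof needs none of these steps.

**Theorem 1 (Uniform smoothness).** *Let $\mathcal Y$ be an affine subspace and let Assumption 3 hold. For every $\gamma\ge2L/\mu$, the function $F_\gamma$ is $M(1+\kappa^2)$-smooth on $\mathcal X$, where $M=L+2l_{f,0}l_{g,2}/\mu$.*

*Proof.* Fix $x$ and put $u=y_\gamma(x)-y_g(x)$. By (3), $\gamma\|u\|\le2l_{f,0}/\mu$. Since $\mathcal Y$ is affine, $\mathcal Y\pm u=\mathcal Y$. On $\mathcal X\times\mathcal Y$ define

$$
\Psi(x',y):=f(x',y+u)+\gamma\,[\,g(x',y+u)-g(x',y)\,].
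$$

The bracket has Hessian norm at most $l_{g,2}\|u\|$, so $\Psi$ is $M$-smooth.

Test the first minimum in (1) with $y_g(x')+u$ to get an upper bound. Test the second with $y_\gamma(x')-u$ to get a lower bound. The result is

$$
\Psi(x',y_\gamma(x')-u)\ \le\ F_\gamma(x')\ \le\ \Psi(x',y_g(x')). \tag{5}
$$

At $(x,y_g(x))$ we have $\Psi=F_\gamma(x)$ and, by (4), $\nabla_x\Psi=\nabla F_\gamma(x)$. At the same point,

$$\nabla_y\Psi=\nabla_y(f+\gamma g)(x,y_\gamma(x))-\gamma\nabla_yg(x,y_g(x)),$$

which is orthogonal to $\mathcal Y$ by optimality of the two minimizers.

Both $y$-arguments in (5) lie within $\kappa\|x'-x\|$ of $y_g(x)$. Applying (2) to $\Psi$ at both ends of (5) therefore gives

$$
|F_\gamma(x')-F_\gamma(x)-\langle\nabla F_\gamma(x),x'-x\rangle|\le\tfrac M2(1+\kappa^2)\|x'-x\|^2.\qquad\square
$$

**Remark 1.** The threshold printed in [1] is $\gamma\ge L/\mu$, but some margin is necessary. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=\cos y$, $g=\frac12(y-x)^2$ and $\gamma=L/\mu=1$. Then $y_\gamma-\sin y_\gamma=x$, so $F_\gamma'=x-y_\gamma$ is not Lipschitz at $0$.

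### 3.2 Non-affine sets: negative results

**Example 1.** Let $\mathcal X=[-1,1]$, $\mathcal Y=[0,2]$, $f=y-x/2$ and $g=\frac12(y-x)^2$. All hypotheses of [1, Thm. 1] hold. With $x_+=\max\{x,0\}$, we have $y_g(x)=x_+$ and $y_\gamma(x)=(x-1/\gamma)_+$. By (4),

$$
F_\gamma'(x)=\min\{\gamma x_+,1\}-\tfrac12 .
$$

For $\gamma\ge1$ this gives $F_\gamma''=\gamma$ on $(0,1/\gamma)$, contradicting that theorem.

The constant-step guarantee for the alternating method in [1, Prop. 1] fails as well. If $4/\gamma\le\eta\le4$, gradient descent on $F_\gamma$ started at $\eta/4$ alternates between $\pm\eta/4$, where $|G_{F_\gamma}|=\frac12$.

The gap is in the first lemma of [1, App. A], which treats the critical cone as a Lipschitz function of the point. For $0<x<1/\gamma$ above, this cone is $\mathbb R$ at $y_g(x)$ and $\{0\}$ at $y_\gamma(x)$. No regularity of the boundary removes the problem.

**Proposition 1 (Converse to Theorem 1).** *Let $\mathcal Y\subseteq\mathbb R^n$ be nonempty, closed, convex and not affine. Let $\mathcal X=\mathbb R^n$ and $g=\frac12\|y-x\|^2$. There are a linear $f$ and a constant $C>0$ such that the Lipschitz constant of $\nabla F_\gamma$ is at least $C\gamma$ for all $\gamma\ge1$.*

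*Proof.* Write $P=P_{\mathcal Y}$. Choose $b\notin\mathcal Y$ in the affine hull of $\mathcal Y$, and put $p=P(b)$ and $e=(b-p)/\|b-p\|$. The affine function $\langle e,\cdot-p\rangle$ is nonpositive on $\mathcal Y$ and positive at $b$, so it cannot vanish on all of $\mathcal Y$. Hence some $p+a\in\mathcal Y$ has $R:=-\langle e,a\rangle>0$.

Take $f=-\langle a,y\rangle$. By (4), $\nabla F_\gamma(x)=\gamma\big(P(x)-P(x+a/\gamma)\big)$. Since $p+a/\gamma\in\mathcal Y$, we get $\|\nabla F_\gamma(p)\|=\|a\|$. At $x'=p+Re/\gamma$ we have $P(x')=P(p)$, so nonexpansiveness gives

$$
\|\nabla F_\gamma(x')\|\le\|a+Re\|=\sqrt{\|a\|^2-R^2}\le\|a\|-\frac{R^2}{2\|a\|}.
$$

Since $\|x'-p\|=R/\gamma$, the claim holds with $C=R/(2\|a\|)$. $\square$

## 4 A Direct Analysis of PBGD-Free

In this section $\mathcal Y$ is any nonempty closed convex set, so uniform smoothness is unavailable. Starting from $(x_0,y_0)\in\mathcal X\times\mathcal Y$, single-loop PBGD-Free iterates

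$$
y_{t+1}=P_{\mathcal Y}\big(y_t-\beta\,\nabla_y(g+f/\gamma)(x_t,y_t)\big),\qquad x_{t+1}=P_{\mathcal X}\big(x_t-\eta\nabla_xf(x_t,w_t)\big). \tag{6}
$$

Algorithm 3 of [1] takes $w_t=y_t$, while the proof there takes $w_t=y_{t+1}$. We allow either.

### 4.1 Flatness bounds the slope

**Definition 1 (Flatness [1, 2]).** The function $f(x,\cdot)$ is *$(\delta,\alpha)$-flat with modulus $c_0$* if

$$
|f(x,y)-f(x,y_g(x))|\le c_0\|y-y_g(x)\|^\alpha+\delta\qquad\text{for all }y\in\mathcal Y.
$$

Put $K:=1+c_0+L/2$ and $\omega(\delta):=\max\{\delta^{1-1/\alpha},\delta^{1/2}\}$.

**Lemma 3.** *Let $f(x,\cdot)$ be $(\delta,\alpha)$-flat with $\alpha\in(1,2]$, and put $z=y_g(x)$. Then*

$$
|\langle\nabla_yf(x,z),y-z\rangle|\le K\max\{\delta,\ \omega(\delta)\|y-z\|\}\qquad(y\in\mathcal Y), \tag{7}
$$

$$
\gamma^2\|y_\gamma(x)-z\|^2\le(4K/\mu)\,\gamma\delta+(4K/\mu)^2\,\omega(\delta)^2. \tag{8}
$$

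*Proof.* Assume $\delta>0$; the case $\delta=0$ follows by letting $\delta\downarrow0$. Put $s=\delta/\omega(\delta)$, so that $s^\alpha\le\delta$ and $s^2\le\delta$.

If $\|y-z\|\le s$, then flatness and (2) bound the left side of (7) by $c_0s^\alpha+\delta+\frac L2s^2\le K\delta$. Otherwise, apply this bound to $z+s(y-z)/\|y-z\|\in\mathcal Y$ and multiply by $\|y-z\|/s$. This proves (7).

Now let $r=\|y_\gamma(x)-z\|$. By (3), (2) and (7),

$$\tfrac{\gamma\mu}2r^2\le K\max\{\delta,\omega(\delta)r\}+\tfrac L2r^2.$$

Since $L\le\gamma\mu/2$, we get $\gamma r^2\le(4K/\mu)\max\{\delta,\omega(\delta)r\}$. Either value of the maximum gives (8). $\square$

### 4.2 Convergence under flatness

By (7), the motion of $y_g$ has little first-order effect on $f$. We can therefore use $\phi$ itself as the potential, even where it is not differentiable.

**Theorem 2 (Convergence of PBGD-Free).** *Suppose $\inf_{\mathcal X}\phi>-\infty$, and run (6) with*

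$$
\gamma\ge\frac{2L}\mu,\qquad 0<\beta\le\frac1{\ell+L/\gamma},\qquad 0<\eta\le\frac{\mu^2}{48L\ell}\,\beta .
$$

*For $t<T$, let $f(x_t,\cdot)$ be $(\delta_t,\alpha)$-flat with modulus $c_0$, where $\alpha\in(1,2]$ and $\frac1T\sum_{t<T}\delta_t\le\delta$. Then*

$$
\frac1T\sum_{t<T}\|G_{F_\gamma}(x_t)\|^2=\mathcal O\big(T^{-1}+\delta^{2(\alpha-1)/\alpha}+\gamma\delta\big).
$$

*In particular, the bound is $\mathcal O(T^{-1}+\delta^{2(\alpha-1)/\alpha})$ whenever $\gamma=\mathcal O(\delta^{-(2-\alpha)/\alpha})$. The constant in the displayed bound depends only on $L,\ell,\mu,c_0,\beta,\eta$, $\phi(x_0)-\inf\phi$ and $\|y_0-y_g(x_0)\|$.*

*Proof.* Put $z_t=y_g(x_t)$, $\omega_t=\omega(\delta_t)$ and

$$
d_t=\|x_{t+1}-x_t\|,\qquad r_t=\|y_\gamma(x_t)-z_t\|,\qquad b_t=\|w_t-z_t\|.
$$

For a sequence $a$, write $\|a\|_T=(\frac1T\sum_{t<T}a_t^2)^{1/2}$. Let $E^2=T^{-1}+\delta^{2(\alpha-1)/\alpha}+\gamma\delta$. Since $2(\alpha-1)/\alpha\le1$ and $\gamma\ge2L/\mu$, Jensen's inequality and (8) give

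$$
\sqrt\delta+\|\omega\|_T+(1+\gamma)\|r\|_T=\mathcal O(E). \tag{9}
$$

*Step 1: tracking.* Let $e_t=\|y_t-y_\gamma(x_t)\|$ and $\rho=\beta\mu/4$. Lemma 1 gives $\|y_{t+1}-y_\gamma(x_t)\|\le(1-\rho)e_t$. Hence $b_t\le e_t+r_t$ and $e_{t+1}\le(1-\rho)e_t+\kappa d_t$. By the triangle inequality,

$$
\|e\|_T\le e_0/\sqrt T+(1-\rho)\|e\|_T+\kappa\|d\|_T .
$$

Moreover, $e_0/\sqrt T\le\|y_0-z_0\|/\sqrt T+\|r\|_T=\mathcal O(E)$. Therefore

$$
\|b\|_T\le(\kappa/\rho)\|d\|_T+\mathcal O(E). \tag{10}
$$

*Step 2: descent of $\phi$.* The projection in (6) gives $\langle\nabla_xf(x_t,w_t),x_{t+1}-x_t\rangle\le-d_t^2/\eta$. We also have $\|z_{t+1}-z_t\|\le\kappa d_t$ and $\kappa\ge1$. Smoothness of $f$ and (7) now give

$$
\begin{aligned}
\phi(x_{t+1})-\phi(x_t)&\le\langle\nabla_xf(x_t,z_t),x_{t+1}-x_t\rangle+\langle\nabla_yf(x_t,z_t),z_{t+1}-z_t\rangle+L\kappa^2d_t^2\\
&\le-d_t^2/\eta+Lb_td_t+K\delta_t+K\kappa\,\omega_td_t+L\kappa^2d_t^2 .
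\end{aligned}
$$

Average over $t<T$, and use Cauchy–Schwarz and (9):

$$
(\eta^{-1}-L\kappa^2)\|d\|_T^2\le L\|b\|_T\|d\|_T+\mathcal O(E)\|d\|_T+\mathcal O(E^2). \tag{11}
$$

The step-size conditions give $\kappa\le1/\rho$ and $\eta\le\rho/(4L\kappa)$, so $L\kappa^2+L\kappa/\rho\le1/(2\eta)$. Substituting (10) into (11) yields $\|d\|_T^2\le\mathcal O(E)\|d\|_T+\mathcal O(E^2)$. Thus $\|d\|_T=\mathcal O(E)$, and then $\|b\|_T=\mathcal O(E)$.

*Step 3: stationarity.* By nonexpansiveness of $P_{\mathcal X}$ and (4),

$$
\|G_{F_\gamma}(x_t)\|\le d_t/\eta+\|\nabla F_\gamma(x_t)-\nabla_xf(x_t,w_t)\|\le d_t/\eta+Lb_t+(L+\gamma\ell)r_t. \tag{12}
$$

Each term on the right is $\mathcal O(E)$ in the norm $\|\cdot\|_T$. $\square$

**Remark 2 (Comparison with [1, Thm. 2]).** That theorem assumes $\alpha\le3/2$. Its statement takes $\gamma=\mathcal O(\delta^{-(2-\alpha)/2})$, while its proof takes $\gamma=\Theta(\delta^{-(2-\alpha)/\alpha})$. For $\delta\le1$, Theorem 2 covers both choices. The step sizes can be fixed independently of $\gamma$, $\delta$ and $T$, since $\beta=2/(3\ell)$ is always admissible. The proof in [1] tacitly takes $F_\gamma$ to be bounded below, which implies our assumption on $\phi$ because $F_\gamma\le\phi$.

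The next example shows that the ratio $\eta/\beta$ must be bounded, however small $\eta$ is.

**Example 2.** Let $\mathcal X=\mathcal Y=\mathbb R$, $g=\frac12(y-x)^2$ and $f=\cos(y-x)+\chi(y-x)\sin x$. Here $\chi$ is smooth, equals $1$ near $0$, and vanishes outside $(-1,1)$. Then $y_g(x)=y_\gamma(x)=x$ and $F_\gamma(x)=1+\sin x$. Since $|f(x,y)-f(x,x)|=\mathcal O(\min\{|y-x|^2,1\})$, each $f(x,\cdot)$ is $(0,\alpha)$-flat.

Suppose $2\beta\le\eta\le1$. By the intermediate value theorem, $\beta s=(\eta+\beta/\gamma)\sin s$ has a root $s\in(\pi/2,\pi)$. Start at $y_0=x_0+s$ and take $w_t=y_t$. Both variables then decrease by $\eta\sin s\in(0,1)$ at every step. So the average of $F_\gamma'(x_t)^2=\cos^2x_t$ tends to $\frac12$.

## 5 Extension to Coupled Constraints

In this section we carry both arguments over to $\mathcal Y(x)=\{y\in\mathcal Y:c(x,y)\le0\}$.

### 5.1 Uniform smoothness under coupled constraints

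Theorem 4 of [1] assumes the linear independence constraint qualification (LICQ), meaning that the active constraint gradients in $y$ are independent. It also assumes strict complementarity, meaning that the active multipliers are positive. The latter is imposed on $c$ but not on $\mathcal Y$, so Example 1 with $c\equiv-1$ refutes that theorem. We correct it by listing all constraints in $c$ and taking $\mathcal X$ compact.

**Theorem 3.** *Let $\mathcal Y=\mathbb R^{d_y}$, let $\mathcal X$ be compact, and let Assumption 3 hold. Let $f,g,c$ be $C^2$, with each $\nabla^2c_i$ Lipschitz in $y$ uniformly in $x$. Suppose LICQ and strict complementarity hold at $y_g(x)$ for every $x\in\mathcal X$. Then there are $\gamma^*$ and $M^*$ such that $F_\gamma$ is $M^*$-smooth on $\mathcal X$ for all $\gamma\ge\gamma^*$.*

*Proof.* Since $\mathcal X$ is compact and convex, it suffices to prove the claim near each $\bar x\in\mathcal X$. Let $I$ be the active set at $\bar x$. For $\xi=(y,\lambda)$ put $\mathcal L(x,\xi)=g(x,y)+\langle\lambda,c_I(x,y)\rangle$.

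We first apply Fiacco's argument [10]. By strong convexity and LICQ, $\nabla^2_{\xi\xi}\mathcal L$ is invertible at the Karush–Kuhn–Tucker (KKT) pair for $\bar x$. The implicit function theorem gives a $C^1$ solution $\xi(x,\sigma)$ of $\nabla_\xi(\mathcal L+\sigma f)=0$ near $(\bar x,0)$. On a small neighborhood this solution is $\bar\kappa$-Lipschitz for some $\bar\kappa$, its multipliers are positive, and the constraints outside $I$ are slack. By convexity, it is the optimal primal–dual pair for $\min_{\mathcal Y(x)}(g+\sigma f)$.

We now shift both variables. Fix $x,x'\in\mathcal X$ near $\bar x$ and a large $\gamma$. Put $(u,\nu)=\xi(x,1/\gamma)-\xi(x,0)$, so that $\gamma\|(u,\nu)\|\le\bar\kappa$. Define

$$
\Psi(x',y,\lambda):=f(x',y+u)+\gamma\,[\,\mathcal L(x',y+u,\lambda+\nu)-\mathcal L(x',y,\lambda)\,].
$$

On bounded sets, $\nabla^2\mathcal L$ is Lipschitz in $\xi$ uniformly in $x\in\mathcal X$. So $\Psi$ is smooth there with a modulus $M$ independent of $x$ and $\gamma$. At $(x,\xi(x,0))$ we have $\Psi=F_\gamma(x)$ and $\nabla_\xi\Psi=0$, and the chain rule gives $\nabla_x\Psi=\nabla F_\gamma(x)$.

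Write $\xi(x',0)=(y^0,\lambda^0)$ and $\xi(x',1/\gamma)=(y^1,\lambda^1)$. Then $y^0$ minimizes $\mathcal L(x',\cdot,\lambda^0)$, and $y^1$ minimizes $f(x',\cdot)+\gamma\mathcal L(x',\cdot,\lambda^1)$. Also $c_I(x',\cdot)$ vanishes at both points. Hence

$$
\Psi(x',y^1-u,\lambda^0)\ \le\ F_\gamma(x')\ \le\ \Psi(x',y^0,\lambda^1-\nu).
$$

Both $\xi$-arguments lie within $\sqrt2\,\bar\kappa\|x'-x\|$ of $\xi(x,0)$. Applying (2) to $\Psi$ at both ends shows that $F_\gamma$ satisfies (2) near $\bar x$ with modulus $M(1+2\bar\kappa^2)$. $\square$

**Remark 3.** Compactness cannot simply be dropped. Take $\mathcal X=\{x\in\mathbb R^2:e^{x_1}\le x_2\le1\}$, $c=-y$, $f=y$ and $g=\frac12(y-x_2)^2$. The constraint is inactive at every $y_g(x)$, yet $\partial F_\gamma/\partial x_2=\min\{\gamma x_2,1\}$. The hypotheses of Theorem 3 are also restrictive, since they force a constant active set [8, Thm. 2.5].

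### 5.2 PBGD-Free under coupled constraints

Let $\lambda_g(x)\ge0$ be the LL multiplier. Thus $y_g(x)$ minimizes

$$g^\lambda(x,y):=g(x,y)+\langle\lambda_g(x),c(x,y)\rangle$$

over $\mathcal Y$. As in [1, Thm. 5], we measure stationarity for $F^\lambda_\gamma$, which is (1) with $(g^\lambda,\mathcal Y)$ in place of $(g,\mathcal Y(x))$. Let $y_\gamma^\lambda(x)$ be the corresponding penalized minimizer.

**Assumption 4.** The map $c$ is Lipschitz and smooth on $\mathcal X\times\mathcal Y$. The map $y_g$ is $\kappa$-Lipschitz for some $\kappa\ge1$. The multiplier $\lambda_g$ exists, is bounded, and is differentiable with bounded Jacobian.

The proof of [1, Thm. 5] uses these properties with uniform constants. We assume them, and do not claim that they follow from the pointwise hypotheses printed there. In the setting of Theorem 3, the conditions on $y_g$ and $\lambda_g$ hold because both maps are $C^1$ on a compact convex set.

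**Theorem 4.** *Let Assumption 4 hold, together with the flatness and lower-boundedness hypotheses of Theorem 2. Replace the first update in (6) by any $y_{t+1}\in\mathcal Y$ with $\|y_{t+1}-y_\gamma(x_t)\|^2\le\epsilon$. For $\gamma\ge2L/\mu$ and a fixed $0<\eta\le1/(4L\kappa^2)$,*

$$
\frac1T\sum_{t<T}\|G_{F^\lambda_\gamma}(x_t)\|^2=\mathcal O\big(T^{-1}+\delta^{2(\alpha-1)/\alpha}+\gamma\delta+\epsilon\big).
$$

*Proof.* Keep the notation of Theorem 2 and add $\epsilon$ to $E^2$. Inequality (3) holds for coupled constraints, and it also holds with $y_\gamma^\lambda$ in place of $y_\gamma$. So Lemma 3 applies to both minimizers, and (9) holds for $r_t$ and for $r^\lambda_t:=\|y^\lambda_\gamma(x_t)-z_t\|$.

If $w_t=y_{t+1}$, then $b_t\le\sqrt\epsilon+r_t$. If $w_t=y_t$, then $b_0=\|y_0-z_0\|$ and $b_t\le\sqrt\epsilon+r_{t-1}+\kappa d_{t-1}$ for $t\ge1$. In either case $\|b\|_T\le\kappa\|d\|_T+\mathcal O(E)$.

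The derivation of (11) is unchanged, and $L\kappa^2+L\kappa\le1/(2\eta)$. Hence $\|d\|_T+\|b\|_T=\mathcal O(E)$.

By Assumption 4, $\nabla_xg^\lambda=\nabla_xg+(\nabla_xc)^\top\lambda_g+(\nabla\lambda_g)^\top c$ is Lipschitz in $y$ with some constant $\ell'$. Lemma 2 therefore gives (4) for $F_\gamma^\lambda$, with $g^\lambda$ and $y_\gamma^\lambda$ in place of $g$ and $y_\gamma$. So (12) holds for $F_\gamma^\lambda$ with last term $(L+\gamma\ell')r_t^\lambda$, and the claim follows. $\square$

## 6 Conclusions

Uniform smoothness of the penalty function follows from one shift of a minimizer. The shift works for affine sets, and for regular constraints whose active set is stable. For every other fixed convex set, the smoothness constant can grow linearly in $\gamma$. The convergence of PBGD-Free does not depend on this property: flatness bounds the slope of $f$ in feasible LL directions, and a descent estimate for $\phi$ then gives the stated rate for every closed convex set.

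## References

[1] L. Jiang, Q. Xiao, L. Chen, T. Chen. Efficient penalty-based bilevel methods: improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.

[2] L. Jiang, Q. Xiao, L. Chen, T. Chen. Beyond value functions: single-loop bilevel optimization under flatness conditions. NeurIPS, 2025. arXiv:2507.20400.

[3] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025. arXiv:2306.14853.

[4] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT, 2024. arXiv:2301.00712.

[5] H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185, 2023.

[6] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024. arXiv:2309.01753.

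[7] L. Jiang, Q. Xiao, V. M. Tenorio, F. Real-Rojas, A. G. Marques, T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.

[8] X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[9] Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.

[10] A. V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. Mathematical Programming 10, 1976.

[11] J. M. Danskin. *The Theory of Max-Min and Its Application to Weapons Allocation Problems.* Springer, 1967.

[12] S. Bubeck. Convex optimization: algorithms and complexity. Foundations and Trends in Machine Learning 8, 2015.

[13] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

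[14] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM Journal on Optimization 27, 2017.
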